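# The Landscape of Revenue-Incentive Tradeoffs in Dynamic Reserve Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns reserve prices from past bids gives a patient buyer a reason to shade them. Deng, Lahaie, Mirrokni and Zuo (2021) computed a metric of this incentive for linear and Box-Cox policies, and asked which tradeoffs with revenue are possible in general. We answer this question with a necessary and sufficient condition that covers all continuous policies and any distribution of competing bids. The condition yields the optimal tradeoff in closed form, and shows that revenue-weighted Box-Cox policies can miss almost all of the available improvement over linear ones. We then pass from infinitesimal uniform shading to arbitrary misreports. If a single buyer may gain at most $\delta$ per unit of average misreport, the best prior-free fraction of the optimal revenue is exactly $\min\{\delta,1/2\}$. If misreports are measured by their relative size, the best fraction is $\delta$ for $\delta\le 1/2$ and $1-\frac1{16\delta}+O(\delta^{-2})$ for large $\delta$.

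## 1. Introduction

Ad exchanges sell impressions to the same advertisers day after day, and commonly set tomorrow's reserve prices from today's bids. Each auction may be truthful by itself, yet an advertiser who looks ahead can lower her future reserves by bidding less. When she is patient and the market is small, the seller has to choose how much of this incentive to tolerate in exchange for revenue.

Deng et al. (2021) made this choice quantitative using a dynamic incentive compatibility metric $\mathsf{DIC}$, which falls below 1 when slight uniform shading is profitable. Their main theorem states that a policy which weights bid quantiles through a Box-Cox transformation satisfies
$$\mathsf{DIC}=1-(\mathrm{Rev}_{\mathsf{reserve}}-\theta\Psi)/W,$$
where $W$ is the welfare and $\Psi$ is a covariance that vanishes for linear policies. This formula evaluates a given policy on a given distribution. It leaves open how large the correction $\theta\Psi$ can be made when the distribution is unknown, and which policy is best. Their paper ends by asking for a description of all possible tradeoffs.

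**Our Contributions.** We first give that description. The correction term of any continuous policy is governed by the derivative of a bounded function of the buyer's scale. Conversely, the bounds on this function are the only obstruction. As a result, a revenue profile and a $\mathsf{DIC}$ profile are jointly attainable if and only if one explicit inequality holds for every pair of scales (Theorem 3.3).

We next solve for the optimal tradeoff when the scale is known only up to a factor $H$, with or without competition (Theorem 4.1). For a single buyer and a fraction $\rho$ of the optimal revenue $\mathrm{OPT}$, the best guarantee is
$$\mathsf{DIC}=1-\frac{\rho\,\mathrm{OPT}}{W}+\frac{\Delta(\rho)}{\ln H},$$
where $\Delta(\rho)$ is the normalized range of buyer utilities compatible with that revenue. For example, take uniform values, $\rho=0.9$ and $H=3$. Linear policies guarantee $0.55$, no revenue-weighted Box-Cox policy guarantees more than $0.557$, and the optimal policy guarantees more than $0.837$ (Proposition 4.3).

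Finally, we bound the gain from misreports that need be neither small nor uniform, simultaneously for all value distributions. We find the exact tradeoff when misreports are measured by their average size (Theorem 5.2). When they are measured by their relative size, we find it exactly for $\delta\le1/2$, with the sharp constant as $\delta\to\infty$, and within a factor $8/9$ for every $\delta$ (Theorem 5.3).

**Related Work.** The metric is due to Deng et al. (2020), and our model is that of Deng et al. (2021). The closest later work we know is Feng & Lahaie (2021), who compute the metric for two noisy clearing-price rules. Neither of the last two papers optimizes over all policies. Nedelec et al. (2019) show that non-uniform shading can be very profitable against learned reserves, which motivates Section 5.

Amin et al. (2013) prove that a patient buyer forces linear regret, and Balseiro et al. (2021) show that static mechanisms are minimax optimal against such a buyer in a broad class of problems. Our model can also be read as sequential screening with ex post participation constraints (Courty & Li, 2000; Bergemann et al., 2020), in which incentive constraints may be violated by a measured amount. Lemma 3.1 adapts the classical envelope argument (Myerson, 1981; Milgrom & Segal, 2002) to this relaxation. Fixing the buyer's expected utility before optimizing revenue is a device from dynamic mechanism design with known priors (Ashlagi et al., 2016; Mirrokni et al., 2020).

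Epasto et al. (2020) study Lipschitz soft-max functions, and the two-price rule in Section 5 resembles their piecewise linear soft-max. They show that stabilizing a whole lottery, in total variation against sup-norm perturbations, costs a factor logarithmic in the number of options. We can handle a continuum of prices because we stabilize only the buyer's utility.

## 2. Preliminaries

We fix one buyer in repeated second-price auctions with lazy personalized reserves. Her value $v\ge0$ has distribution $F$ with finite positive mean. The highest competing bid $Z\ge 0$ is independent of $v$ and has a distribution function $G$ known to the seller. The *single-buyer environment* is the case $Z=0$.

Under a reserve $r\in[0,\infty]$, she wins and pays $P=\max(r,Z)$ if her bid is at least $P$. The reserve $\infty$ withholds the slot. Write
$$\mathsf{util}_F(r)=\mathbb E[(v-P)^+],\qquad \mathsf{rev}_F(r)=\mathbb E[P\,\mathbf 1\{v\ge P\}],\qquad W(F)=\mathbb E[v\,\mathbf 1\{v\ge Z\}].$$
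We extend $\mathsf{util}_F$ and $\mathsf{rev}_F$ linearly to *lotteries*, that is, distributions over $[0,\infty]$.

The function $\mathsf{util}_F$ is continuous on $[0,\infty]$. The function $\mathsf{rev}_F$ is upper semicontinuous by Fatou's lemma, since $z\Pr[v\ge z]$ is bounded, upper semicontinuous and vanishes at infinity. Hence $\mathrm{OPT}(F)=\max_r\mathsf{rev}_F(r)$ is attained.

### 2.1. The Two-stage Model and the Metric

Each of two stages has enough queries to reveal the buyer's bid distribution. Stage 1 has reserve zero. A *policy* $M$ maps her stage-1 bid distribution to a lottery over reserves for stage 2, in which she bids truthfully. Let $F_s$ denote the distribution of $sv$. The dynamic-IC metric is
$$\mathsf{DIC}(F)=1+\lim_{\alpha\downarrow0}\frac{\mathsf{util}_F(M(F_{1+\alpha}))-\mathsf{util}_F(M(F_{1-\alpha}))}{2\alpha\,W(F)}.$$
As in Deng et al. (2021), revenue is evaluated under truthful bidding.

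### 2.2. Linear and Box-Cox Policies

A policy is *linear* if scaling the bids scales its reserves by the same factor. Let $\tau_\lambda(x)=(x^\lambda-1)/\lambda$, with $\tau_0=\ln$. On input $F_s$, the *Box-Cox policy* $\langle\lambda,\theta,\mathsf w\rangle$, where $\theta\ge0$, draws $\kappa\in[0,1]$ with density proportional to $\exp(\theta\,\tau_\lambda(\mathsf w(\kappa,s)))$ and posts the $\kappa$-quantile of the bids. It is *revenue-weighted* if $\mathsf w(\kappa,s)$ is the revenue of that reserve, which is the weighting in the experiments of Deng et al.

Theorem 4.2 of Deng et al. (2021) is the formula in the introduction. There, $\mathrm{Rev}_{\mathsf{reserve}}$ is the revenue from sales at the reserve price, and
$$\Psi=\mathrm{cov}_\kappa\big[\mathsf{util}_F(F^{-1}(\kappa)),\ \partial_s\mathsf w(\kappa,1)\,\mathsf w(\kappa,1)^{\lambda-1}\big].$$

## 3. General Policy

A single distribution presents no tradeoff: the constant policy that posts its optimal reserve has $\mathsf{DIC}=1$. The question is what one policy can do on many distributions. Both the revenue and the metric at $F$ depend only on the policy's values on the *ray* $\{F_s:s>0\}$, and distinct rays are disjoint. It therefore suffices to describe each ray.

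In this section and the next, $F$ is atomless. Let $I$ be an open interval of scales on which $W(s):=W(F_s)$ is positive. Define $\mathrm{OPT}(s)$ and $\mathsf{DIC}(s)$ in the same way, and put
$$\mathrm{Rev}(s)=\mathsf{rev}_{F_s}(M(F_s)),\qquad Y(s)=\frac{\mathsf{util}_{F_s}(M(F_s))}{s}.$$
We call $M$ *continuous* on $I$ if $\mathrm{Rev}$ and $Y$ are continuous there. Some such condition is needed, since a piecewise constant policy hides all its incentives in its jumps.

Ties have probability zero, so dominated convergence shows that $W(s)$ is continuous and that $\mathsf{util}_{F_s}(r)$ and $\mathsf{rev}_{F_s}(r)$ are jointly continuous on $(0,\infty)\times[0,\infty]$. In particular, $M$ is continuous whenever $s\mapsto M(F_s)$ is weakly continuous.

A prime denotes the symmetric derivative $h'(s)=\lim_{\epsilon\downarrow0}(h(s+\epsilon)-h(s-\epsilon))/(2\epsilon)$.

**Lemma 3.1.** *For a continuous policy, $\mathsf{DIC}(s)$ exists if and only if $Y'(s)$ exists, and then*
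$$\mathsf{DIC}(s)=1-\frac{\mathrm{Rev}(s)-s^2Y'(s)}{W(s)}.$$

*Proof.* We show in Appendix A.1 that for every lottery $\mu$, every $t>0$ and $|a|<1$,
$$\Big|\mathsf{util}_{F_{t(1+a)}}(\mu)-(1+a)\,\mathsf{util}_{F_t}(\mu)-a\,\mathsf{rev}_{F_t}(\mu)\Big|\le t\,|a|\,e(|a|),\tag{1}$$
where $e$ depends only on $F$ and tends to $0$ at $0$. Apply (1) with $t=s(1\pm\alpha)$, $a=\mp\alpha/(1\pm\alpha)$ and $\mu=M(F_t)$, so that $t(1+a)=s$. Since $\mathrm{Rev}$ is continuous,
$$\mathsf{util}_{F_s}\big(M(F_{s(1\pm\alpha)})\big)=s\,Y(s\pm\alpha s)\mp\alpha\,\mathrm{Rev}(s)+o(\alpha).$$
Subtract the two expressions and divide by $2\alpha W(s)$. □

To integrate this identity we use a standard fact, proved in Appendix A.2.

**Lemma 3.2.** *Let $h$ and $g$ be continuous on an open interval, and suppose that $h'$ exists and $h'\ge g$ everywhere. Then $h(b)-h(a)\ge\int_a^b g$ for $a<b$.*

Let $K_s$ be the set of pairs $(\mathsf{util}_{F_s}(\mu)/s,\ \mathsf{rev}_{F_s}(\mu))$ over all lotteries $\mu$. It is the convex hull of the compact curve traced by the deterministic reserves, and it contains $(0,0)$. For a revenue profile $R$ with $0\le R(s)\le\mathrm{OPT}(s)$, we may thus define
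$$[\,y^-(s),\,y^+(s)\,]=\{y:(y,R(s))\in K_s\}.$$
These endpoints depend only on $F$, $G$ and $R$.

**Theorem 3.3.** *Let $R$ and $d$ be continuous on $I$, with $0\le R\le\mathrm{OPT}$. There is a continuous policy with $\mathrm{Rev}=R$ and $\mathsf{DIC}=d$ on $I$ if and only if*
$$\int_a^b\frac{R(s)-(1-d(s))\,W(s)}{s^2}\,\mathrm ds\ \le\ y^+(b)-y^-(a)\tag{2}$$
*for all $a,b\in I$, in either order. In that case there is such a policy that randomizes between at most two reserves at each scale.*

*Proof.* Let $J$ be an antiderivative of the integrand. If the policy exists, Lemma 3.1 gives $Y'=J'$. Applying Lemma 3.2 to $Y$ and to $-Y$ yields
$$J(b)-J(a)=Y(b)-Y(a)\le y^+(b)-y^-(a).$$

Conversely, (2) says that $\sup_a\,(y^-(a)-J(a))\le\inf_b\,(y^+(b)-J(b))$. Choose a constant $c$ between the two sides. Then $(c+J(s),R(s))\in K_s$ for every $s$. Let $M(F_s)$ be a lottery realizing this point. The policy is continuous, with $Y=c+J$ and $\mathrm{Rev}=R$, so Lemma 3.1 gives $\mathsf{DIC}=d$.

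Two reserves suffice by the Fenchel–Bunt theorem: each point in the convex hull of a connected subset of $\mathbb R^2$ is a convex combination of at most two points of that subset (Hiriart-Urruty & Lemaréchal, 2001, Chapter A). □

For a single buyer, Lemma 3.1 identifies the Box-Cox correction $\theta\Psi$ with $s^2Y'(s)$. Here $W(s)=sW(F)$ and $0\le Y\le W(F)$. So for every attainable pair, the advantage $d-(1-R/W)$ over the linear tradeoff averages to at most $1/\ln H$ over log-uniform scales in any $[a,Ha]\subset I$. A large advantage at one distribution has to be paid for at its rescalings.

## 4. Optimal Policy

Suppose now that the scale lies in $(1,H)$ and that $W(1)>0$. A policy *meets* a revenue target $R$ if, throughout $(1,H)$, it is continuous, its metric exists and $\mathrm{Rev}\ge R$. Its *guarantee* is $\inf_{1<s<H}\mathsf{DIC}(s)$. The metric is no longer required to be continuous.

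**Theorem 4.1.** *Let $R$ be continuous on $[1,H]$, with $\mathsf{rev}_{F_s}(0)\le R(s)<\mathrm{OPT}(s)$. The supremum of the guarantees of the policies meeting $R$ is $1-\delta^*$, where*
$$\delta^*=\sup_{1\le a<b\le H}\ \frac{\int_a^bR(s)s^{-2}\,\mathrm ds-y^+(b)+y^-(a)}{\int_a^bW(s)s^{-2}\,\mathrm ds}.$$

*Proof.* Consider a lottery with revenue at least $R(s)$. Some mixture of the reserves $0$ and $\infty$ has the same utility, and its revenue is at most $\mathsf{rev}_{F_s}(0)\le R(s)$. Mixing these two lotteries gives revenue exactly $R(s)$. Therefore
$$[y^-(s),y^+(s)]=\{\mathsf{util}_{F_s}(\mu)/s:\ \mathsf{rev}_{F_s}(\mu)\ge R(s)\}.\tag{3}$$
It follows that $y^-$ and $y^+$ are continuous and that $y^-<y^+$ on $[1,H]$ (Appendix A.3). Given $\delta$, let $J(s)=\int_1^s(R(t)-\delta W(t))\,t^{-2}\,\mathrm dt$.

If a policy meets $R$ with guarantee at least $1-\delta$, then $Y'\ge J'$ by Lemma 3.1. Lemma 3.2 and (3) give
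$$J(b)-J(a)\le Y(b)-Y(a)\le y^+(b)-y^-(a)\qquad(1<a<b<H).\tag{4}$$
The outer inequality extends to the endpoints by continuity, so $\delta\ge\delta^*$.

Now let $\delta>\delta^*$. Then $y^-(a)-J(a)<y^+(b)-J(b)$ whenever $a\le b$. The function $\ell(s)=\max_{1\le a\le s}(y^-(a)-J(a))$ is continuous and non-decreasing, and by compactness $\ell+2\gamma\le y^+-J$ for some $\gamma>0$. Take a non-decreasing polynomial $m$ within $\gamma$ of $\ell+\gamma$ on $[1,H]$, such as a Bernstein polynomial of high degree. Then $y^-\le J+m\le y^+$.

Let $M(F_s)$ realize the point $(J(s)+m(s),R(s))$ of $K_s$. Lemma 3.1 gives $\mathsf{DIC}(s)=1-\delta+s^2m'(s)/W(s)\ge1-\delta$. □

For a single buyer the supremum is attained. For $\rho\in[0,1]$, let $\Delta_F(\rho)$ be the length of the interval of values $\mathsf{util}_F(\mu)/W(F)$ over lotteries with revenue $\rho\,\mathrm{OPT}(F)$.

**Corollary 4.2.** *In the single-buyer environment, the best guarantee of a policy meeting $\rho\,\mathrm{OPT}(s)$ is exactly*
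$$1-\frac{\rho\,\mathrm{OPT}(F)}{W(F)}+\frac{\Delta_F(\rho)}{\ln H}.$$
*If the policy must meet this target on all atomless distributions with mean in $(1,H)$, its best guarantee over them is exactly $1-\rho+(1-\rho)/\ln H$.*

*Proof.* Here $W(s)$ and $\mathrm{OPT}(s)$ are proportional to $s$, and $y^\pm$ are constant. Inequality (4), whose proof does not use $R<\mathrm{OPT}$, reads
$$\big(\rho\,\mathrm{OPT}(F)-\delta W(F)\big)\ln(b/a)\le W(F)\,\Delta_F(\rho).$$
Letting $a\to1$ and $b\to H$ gives the upper bound. By Lemma 3.1, it is attained by the policy with revenue $\rho\,\mathrm{OPT}(s)$ and
$$Y(s)=y^-+(y^+-y^-)\frac{\ln s}{\ln H}.$$

For the second claim, use this policy on every ray, with $F$ normalized to have mean 1. Put probability $\rho$ on the optimal reserve and the rest either on $0$ or on $\infty$. These two lotteries show that $\Delta_F(\rho)\ge1-\rho$. Since $\mathrm{OPT}(F)\le1$, the stated guarantee holds.

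For $F$ uniform on $[1-\xi,1+\xi]$ we have $\mathrm{OPT}(F)\ge1-\xi$. Also $\Delta_F(\rho)\le1-\rho\,\mathrm{OPT}(F)$, because utility and revenue sum to at most 1. Letting $\xi\to0$ proves tightness. □

Setting the second expression equal to 1 gives $\rho=1/(1+\ln H)$, the familiar ratio for static pricing with a known value range (Eren & Maglaras, 2010). We now compare the optimum with the earlier policies.

**Proposition 4.3.** *Consider a single buyer, $F$ uniform on $[0,1]$, and the target $\rho\,\mathrm{OPT}(s)$. The best guarantees are as follows.*

| Class of policies | Best guarantee |
|---|---|
| Linear | $1-\rho/2$ |
| Revenue-weighted Box-Cox, any $\lambda,\theta$ | at most $1-\rho/2+\dfrac{1-\rho}{2(H^2-1)}$ |
| All continuous policies | $1-\rho/2+\dfrac{\sqrt{1-\rho}}{\ln H}$ |

*Proof.* At scale $s$, quantile $\kappa$ has revenue $s\kappa(1-\kappa)$ and utility $s(1-\kappa)^2/2$, and $W(s)=s/2$. A linear policy has constant $Y$, which gives the first row.

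At scale 1, the revenue of a reserve with utility $u$ is the concave function $\sqrt{2u}-2u$. Hence $y^\pm$ are attained at $\kappa=(1\mp\sqrt{1-\rho})/2$, and $\Delta_F(\rho)=\sqrt{1-\rho}$. This gives the third row.

Revenue weights make the law of $\kappa$ symmetric about $1/2$. Writing $g(s)=\mathrm{Rev}(s)/s\in[\rho/4,1/4]$, we get
$$Y=\tfrac14\,\mathbb E[\kappa^2+(1-\kappa)^2]=\tfrac14-\tfrac g2 .$$
By Lemma 3.1, $(s^2g)'=s\,(1-\mathsf{DIC}(s))$. If the guarantee is at least $1-\delta$, Lemma 3.2 applied to $-s^2g$ gives $(\rho H^2-1)/4\le\delta(H^2-1)/2$. This rearranges to the second row. □

For $\rho<1$, these Box-Cox policies therefore obtain at most a quarter of the possible improvement over linear policies. Their share tends to zero as $H\to\infty$ or $\rho\to1$.

## 5. Policy Robust to Arbitrary Misreports

The metric $\mathsf{DIC}$ tests only infinitesimal uniform shading, and the policies of Section 4 promise nothing about other deviations. We now remove this restriction. We allow every $F$ with finite positive mean, including those with atoms, and assume no bound on its scale.

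A *misreport* is a stage-1 bid $b\ge0$ with finite mean, jointly distributed with $v$ and independent of $Z$. If $B$ is its distribution, its *gain* is
$$\mathsf{util}_F(M(B))-\mathsf{util}_F(M(F)).$$
Stage 1 is truthful in isolation, so the gain bounds the buyer's total benefit. For a single buyer the two are equal. Let $\Gamma(x)=\int_0^xG(z)\,\mathrm dz$, which is $x$ for a single buyer.

**Definition 5.1.** A policy is *$\rho$-approximate* if $\mathsf{rev}_F(M(F))\ge\rho\,\mathrm{OPT}(F)$ for all $F$. It is

- *$\delta$-robust on average* if, for all $F$, every misreport gains at most $\delta\,\mathbb E|\Gamma(b)-\Gamma(v)|$;
- *$\delta$-robust in ratio* if, for all $F$ and $0<\beta_1\le1\le\beta_2$, every misreport with $\beta_1v\le b\le\beta_2v$ gains at most $\delta\,W(F)\ln(\beta_2/\beta_1)$.

For atomless $F$ and $b=(1-\alpha)v$, both bounds equal $\delta\alpha W(F)+o(\alpha)$. Each notion is thus a global counterpart of $\mathsf{DIC}\ge1-\delta$.

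The standard policies do not combine approximation with robustness. The Myersonian reserve is not robust for any finite $\delta$, by Lemma 5.5 below. No revenue-weighted Box-Cox policy is $\rho$-approximate for any $\rho>0$ (Appendix A.5).

**Theorem 5.2.** *For every $G$ and $\delta\ge0$, there is a $\min\{\delta,1/2\}$-approximate policy that is $\delta$-robust on average. In the single-buyer environment no larger ratio is possible.*

**Theorem 5.3.** *In the single-buyer environment, let $\rho^*(\delta)$ be the supremum of the approximation ratios of policies that are $\delta$-robust in ratio. Then:*

1. *for $0\le\delta\le1/2$, we have $\rho^*(\delta)=\delta$;*
2. *for $1/2\le\delta\le1$, we have $(1+7\delta)/9\le\rho^*(\delta)\le\delta$;*
3. *for $\delta\ge1$, we have*
$$\frac1{16\delta+4}\ \le\ 1-\rho^*(\delta)\ \le\ \frac1{16\delta-7}.$$

We need two lemmas. The first reduces robustness to the stability of one number. For a single buyer, write $D_F(r)=\mathbb E[\min(v,r)]=W(F)-\mathsf{util}_F(r)$ for the utility she loses to the reserve, extended linearly to lotteries.

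**Lemma 5.4.** *In the single-buyer environment, let $\Phi(F)=D_F(M(F))$. Suppose that $\Phi(F_s)=s\Phi(F)$ for all $F$ and $s$, and that*
$$\Phi(F)-\Phi(C)\le\delta(1-\beta)W(F)\tag{5}$$
*whenever $0<\beta\le1$ and $C$ is the distribution of some $c$ with $\beta v\le c\le v$. Then $M$ is $\delta$-robust in ratio.*

*Proof.* Given $\beta_1v\le b\le\beta_2v$, put $c=b/\beta_2$ and $\beta=\beta_1/\beta_2$. Since $\beta_2\ge1$, we have $\min(v,r)\ge\min(b,r)/\beta_2$ for every $r$. Hence $D_F(M(B))\ge\Phi(B)/\beta_2=\Phi(C)$. The gain is $\Phi(F)-D_F(M(B))$, which is at most $\delta(1-\beta)W(F)\le\delta W(F)\ln(1/\beta)$. □

The second lemma contains the impossibility results. Its proof, in Appendix A.4, uses only atomless distributions and misreports with $b\le v$.

**Lemma 5.5.** *Consider a $\rho$-approximate policy for a single buyer.*

- *(a) If it is $\delta$-robust in either sense, then $\rho\le\delta$.*
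- *(b) If it is $\delta$-robust on average for some finite $\delta$, then $\rho\le1/2$.*
- *(c) If it is $\delta$-robust in ratio with $\delta>0$, then $1-\rho\ge1/(16\delta+4)$.*

*Proof of Theorem 5.2.* By Lemma 5.5, it remains to construct the policy, and we may assume $\delta\le1/2$. Given $B$, let $r^*$ be an optimal reserve for $B$. Let $u=\mathsf{util}_B(r^*)/\mathsf{util}_B(0)\in[0,1]$, with $u=0$ if the denominator vanishes. The policy posts
$$r^*\text{ with probability }\delta,\qquad\infty\text{ with probability }\delta u,\qquad0\text{ otherwise.}$$
It is $\delta$-approximate, and $\mathsf{util}_B(M(B))=(1-\delta)\,\mathsf{util}_B(0)$ for every $B$.

Let $A$ be the distribution function of $M(B)$, so that $1-2\delta\le A\le1$ on $[0,\infty)$. A buyer with value $x$ has expected utility $\int_0^xA(z)G(z)\,\mathrm dz$ under this lottery. Define
$$\psi(x)=\int_0^x\big(A(z)-(1-\delta)\big)G(z)\,\mathrm dz .$$
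Then $\mathbb E[\psi(b)]=0$. Also $\mathbb E[\psi(v)]=\mathsf{util}_F(M(B))-(1-\delta)\,\mathsf{util}_F(0)$, which is the gain. Since $|A-(1-\delta)|\le\delta$, we have $|\psi(v)-\psi(b)|\le\delta\,|\Gamma(v)-\Gamma(b)|$. Taking expectations completes the proof. □

*Proof of Theorem 5.3.* All upper bounds on $\rho^*$ come from Lemma 5.5. The policy of Theorem 5.2 has $\Phi(F)=\delta W(F)$, so Lemma 5.4 gives part 1. Mixing policies averages both $\delta$ and $\rho$, so part 2 follows from policies attaining $(\delta,\rho)=(1/2,1/2)$ and $(1,8/9)$. It remains to construct the policy for part 3.

Fix $\delta\ge1$. Put $\eta=1/(16\delta-7)\le1/9$ and $k=(1-\eta)^2/(16\eta)$. Let $p(z)$ be the projection onto $[0,1]$ of
$$\frac{1+\eta}2-k(z-1)=\delta_0-kz,\qquad\text{where }\ \delta_0=\frac{1/\eta+6+9\eta}{16}\le\delta .$$
For finite reserves $a$ and $r$ with $\mathsf{rev}_F(r)>0$, set $z=\mathsf{rev}_F(a)/\mathsf{rev}_F(r)$ and
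$$\phi_F(a,r)=(1-p(z))\,D_F(a)+p(z)\,D_F(\max(a,r)),\qquad\Phi(F)=\inf_a\,\sup_r\,\phi_F(a,r).$$
Call a lottery *good* if its revenue is at least $(1-\eta)\mathrm{OPT}(F)$. The policy returns a good lottery $\mu$ with $D_F(\mu)=\Phi(F)$.

*Such a lottery exists.* The good lotteries form a non-empty, convex and weakly compact set. Their values of $D_F$ therefore form a closed interval $[D^-,D^+]$. Let $r^*$ be an optimal reserve. By the AM–GM inequality,
$$\frac{1-\eta}2-kw\le\frac\eta w\qquad\text{for all }w>0.\tag{6}$$

First take $a=r^*$. If $r\le r^*$, then $\phi_F(r^*,r)=D_F(r^*)\le D^+$. If $r>r^*$, then $\phi_F(r^*,r)$ is the value of $D_F$ at the lottery with mass $p(z)$ on $r$ and the rest on $r^*$. Writing $z=1+w$ with $w\ge0$, this lottery loses the fraction $p(z)\,w/z$ of the optimal revenue. For $w>0$, (6) gives $p(z)\le\eta+\eta/w=\eta z/w$, so the lottery is good. Hence $\Phi(F)\le D^+$.

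Next take $r=r^*$. If $a\ge r^*$, then $\phi_F(a,r^*)=D_F(a)\ge D_F(r^*)\ge D^-$. If $a<r^*$, then $\phi_F(a,r^*)$ is the value of $D_F$ at the lottery with mass $p(z)$ on $r^*$ and the rest on $a$. Writing $z=1-w$ with $w\ge0$, this lottery loses the fraction $(1-p(z))\,w$. For $w>0$, (6) gives $1-p(z)\le\eta/w$, so the lottery is good. Hence $\Phi(F)\ge D^-$.

*The policy is robust.* Rescaling $a$ and $r$ shows that $\Phi(F_s)=s\Phi(F)$. To prove (5), let $\beta v\le c\le v$ and fix $a$ and $r$. We have $\mathsf{rev}_C(a)\le\mathsf{rev}_F(a)$ and $\mathsf{rev}_C(\beta r)\ge\beta\,\mathsf{rev}_F(r)>0$. So the revenue ratio in $\phi_C(a,\beta r)$ is at most $z/\beta$. We also have
$$D_C(a)\ge\beta D_F(a),\qquad D_C(\max(a,\beta r))\ge\beta D_F(\max(a,r)).$$
Since $p$ is non-increasing and $D_C$ is non-decreasing,
$$\phi_C(a,\beta r)\ge\beta\Big[(1-p(z/\beta))\,D_F(a)+p(z/\beta)\,D_F(\max(a,r))\Big].$$
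Therefore
$$\phi_F(a,r)-\phi_C(a,\beta r)\le(1-\beta)D_F(a)+\big(p(z)-\beta p(z/\beta)\big)\big(D_F(\max(a,r))-D_F(a)\big).\tag{7}$$

We claim that $p(z)-\beta p(z/\beta)\le\delta(1-\beta)$. Since $\delta\ge1$, this is clear if $p(z)=0$ or $p(z/\beta)=1$. Otherwise $p(z)\le\delta_0-kz$ and $p(z/\beta)\ge\delta_0-kz/\beta$, so the difference is at most $\delta_0(1-\beta)$.

Using $\delta\ge1$ again, the right side of (7) is at most $\delta(1-\beta)D_F(\max(a,r))\le\delta(1-\beta)W(F)$. Taking the supremum over $r$ and then the infimum over $a$ gives (5), and Lemma 5.4 applies. □

## 6. Conclusions

For the dynamic-IC metric, the tradeoffs of continuous policies are determined by the range of utilities that the seller can leave the buyer at each revenue level. This gives a complete characterization and the optimal tradeoff, with or without competition. The same viewpoint yields prior-free policies that control arbitrary misreports.

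Several questions remain. We have not determined $\rho^*(\delta)$ exactly for $\delta>1/2$, and Theorem 5.3 concerns a single buyer. Our necessary conditions in Sections 3 and 4 also apply to anonymous reserves, by holding the other buyers' bids fixed, but we have not characterized what is attainable for several buyers who share one reserve. Finally, the model assumes that bid distributions are observed exactly, and finite-sample versions would be useful.

## Appendix A. Omitted Proofs

### A.1. Proof of Inequality (1)

For $x\ge0$, $P\in[0,\infty]$ and $|a|<1$,
$$\big|((1+a)x-P)^+-(x-P)^+-ax\,\mathbf 1\{x\ge P\}\big|\le|a|\,x\,\mathbf 1\{|x-P|\le|a|x\}.$$
Indeed, the left side vanishes when $|x-P|>|a|x$. In all cases, the difference of the two positive parts lies between $0$ and $ax$.

Put $x=tv$ and $P=\max(r,Z)$ with $r\sim\mu$, and take expectations. Since $\mathbb E[x\mathbf 1\{x\ge P\}]=\mathsf{util}_{F_t}(\mu)+\mathsf{rev}_{F_t}(\mu)$ and $P$ is independent of $v$, we obtain (1) with
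$$e(\alpha)=\sup_{q>0}\ \mathbb E\big[v\,\mathbf 1\{q/(1+\alpha)\le v\le q/(1-\alpha)\}\big].$$
The measure $v\,\mathrm dF(v)$ is finite and atomless, so its distribution function is uniformly continuous in $\ln v$. The intervals above have logarithmic length $\ln\frac{1+\alpha}{1-\alpha}$. Hence $e(\alpha)\to0$ as $\alpha\to0$. □

### A.2. Proof of Lemma 3.2

For $\epsilon>0$, the continuous function $f(s)=h(s)-\int_a^sg+\epsilon s$ has a positive symmetric derivative everywhere. Suppose that $f(a)>c>f(b)$ for some $c$, and let $x=\sup\{s\in[a,b]:f(s)>c\}$. Then $a<x<b$ and $f(x)=c$. Moreover, $f(x+t)\le c<f(x-t)$ for arbitrarily small $t>0$. This forces $f'(x)\le0$, a contradiction. So $f(b)\ge f(a)$, and we let $\epsilon\to0$. □

### A.3. Continuity of the Endpoints in Theorem 4.1

By (3), $y^+(s)$ is the maximum of $\mathsf{util}_{F_s}(\mu)/s$ subject to $\mathsf{rev}_{F_s}(\mu)\ge R(s)$. The set of lotteries is weakly compact, and both functions are jointly continuous in $(s,\mu)$. If $s_n\to s$, a subsequence of maximizers converges to a lottery that is feasible at $s$. So $y^+$ is upper semicontinuous.

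Next, mix a maximizer at $s$ with a small probability of an optimal reserve. The revenue then strictly exceeds $R(s)$, so the mixture remains feasible near $s$. So $y^+$ is lower semicontinuous. The argument for $y^-$ is symmetric.

Finally, mix an optimal reserve with a small probability $\epsilon$ of either $0$ or $\infty$. Both lotteries are feasible, and their utilities differ by $\epsilon\,\mathsf{util}_{F_s}(0)$. This is positive because $W(s)>0$ and ties have probability zero. Hence $y^-<y^+$. □

### A.4. Proof of Lemma 5.5

*Part (a).* Fix an atomless $F$ and $\alpha>0$. Define $Y(s)\in[0,W(F)]$ as in Section 3; no continuity is assumed. Let $t=(1+\alpha)s$. The inequality
$$((1+\alpha)x-r)^+\ge(1+\alpha)(x-r)^++\alpha r\,\mathbf 1\{x\ge r\}$$
gives $\mathsf{util}_{F_t}(M(F_s))\ge tY(s)+\alpha\rho s\,\mathrm{OPT}(F)$.

A buyer with distribution $F_t$ can report $F_s$ by dividing her values by $1+\alpha$. Under either notion of robustness she gains at most $\delta\alpha tW(F)$. Hence
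$$Y((1+\alpha)s)-Y(s)\ge\alpha\left(\frac{\rho\,\mathrm{OPT}(F)}{1+\alpha}-\delta W(F)\right)\qquad\text{for all }s>0.$$
Since $Y$ is bounded, the right side cannot be positive. Letting $\alpha\to0$ gives $\rho\,\mathrm{OPT}(F)\le\delta W(F)$. Now take $F$ uniform on $[1-\xi,1+\xi]$ and let $\xi\to0$.

*Parts (b) and (c).* We use two profitable prices, separated by values that carry almost all of the welfare but almost no revenue. Fix $x>0$. All asymptotic notation refers to $n\to\infty$ with $x$ fixed. Let $L=2e^{n^2}$. For $t\in\{e^x,e^{-x}\}$, let $F^t$ consist of:

- a middle part with density $1/(nz^2)$ on $[2,L]$, which has mass at most $1/(2n)$ and contributes $n$ to the mean;
- a top part of mass $L^{-2}$, uniform on $[tL^2,(1+1/n)tL^2]$, which lies above $L$ for large $n$;
- a bottom part with the remaining mass, uniform on $[1,1+1/n]$.

Then $W(F^t)=n+O(1)$ and $\mathrm{OPT}(F^t)\ge\max(1,t)$. Define
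$$u(r)=\frac1n\int_2^L\frac{(z-r)^+}{nz^2}\,\mathrm dz\in[0,1].$$
This function does not depend on $t$, and $\mathsf{util}_{F^t}(r)=n\,u(r)+O(1)$ uniformly in $r$. There are three ranges of reserves:

- if $r\le2$, then $u(r)\ge1-n^{-2}$ and $\mathsf{rev}_{F^t}(r)\le1+o(1)$;
- if $2<r\le L$, then $\mathsf{rev}_{F^t}(r)\le1/n+1/L$;
- if $r>L$, then $u(r)=0$ and $\mathsf{rev}_{F^t}(r)\le(1+1/n)\,t$.

So, uniformly in $r$,
$$\mathsf{rev}_{F^t}(r)\le u(r)+t\,(1-u(r))+o(1).$$
Let $u_+$ and $u_-$ be the expectations of $u(r)$ under $M(F^t)$ for $t=e^x$ and $t=e^{-x}$, respectively. The approximation guarantee on these two distributions yields
$$(1-e^{-x})\,u_+\le1-\rho+o(1),\qquad(1-e^{-x})(1-u_-)\le1-\rho+o(1).$$
Adding them gives
$$(1-e^{-x})\big(1-(u_--u_+)\big)\le2(1-\rho)+o(1).\tag{8}$$

The buyer with $t=e^x$ can imitate the other distribution by multiplying only her top values by $e^{-2x}$. Her gain is $n(u_--u_+)+O(1)$.

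This misreport has $\mathbb E|b-v|=O(1)$. Robustness on average therefore gives $u_--u_+\le o(1)$, and (8) yields $1-\rho\ge(1-e^{-x})/2$. Letting $x\to\infty$ proves (b).

Robustness in ratio gives $u_--u_+\le2\delta x+o(1)$, and (8) yields $1-\rho\ge(1-e^{-x})(1/2-\delta x)$. Take $x=1/(4\delta)$ and use $1-e^{-x}\ge x/(1+x)$. This gives $1-\rho\ge1/(16\delta+4)$, which is (c). □

### A.5. Revenue-weighted Box-Cox Policies Have No Prior-free Guarantee

Fix $\lambda$, $\theta$ and $\epsilon\in(0,1)$. Consider a single buyer whose value is uniform on $[0,\epsilon]$ with probability $1-1/n$ and uniform on $[n,2n]$ otherwise, where $n\ge3$. Then $\mathrm{OPT}\ge1$.

Every quantile has revenue at most 2, and those in $[1/4,1/2]$ have revenue at least $\epsilon/8$. Since $\tau_\lambda$ is increasing, the density of the selected quantile is bounded independently of $n$. The top part is thus selected with probability $O(1/n)$, and the revenue is at most $\epsilon+O(1/n)$. Letting $n\to\infty$ and then $\epsilon\to0$ drives the approximation ratio to zero. □
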